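# A near-logarithmic approximation algorithm for the mini-max spanning forest problem

Claude

*Autonomous unpublished manuscript*

### Abstract

The mini-max spanning forest problem asks for $r$ node-disjoint trees with prescribed roots that span an edge-weighted undirected graph on $n$ nodes, the heaviest tree being as light as possible. We give a randomized polynomial time algorithm that, on every graph and with high probability, comes within a factor $(\log r)(\log\log n)^{O(1)}$ of the optimum. We also prove that, under the randomized Exponential Time Hypothesis, no polynomial time algorithm has ratio $o(\log n/\log\log n)$, even on graphs of maximum degree three. Under that hypothesis, the best ratio as a function of $n$ is therefore $\log n$, up to a power of $\log\log n$.

**Keywords:** Spanning forest; Mini-max problem; Approximation algorithms; Confluent flow

## 1. Introduction

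Suppose that a utility must wire each of its customers to one of several substations. The networks of different substations may not touch, and none of them should be much longer than necessary. A line laid for one substation then obstructs the others, and may cut off customers whom they could have served. We ask how well the networks can be balanced in polynomial time.

Yamada, Takahashi and Kataoka [14] formulated this as the *mini-max spanning forest problem* (MMSFP). Let $G=(V,E)$ be a connected undirected graph with $n$ nodes and positive integer edge weights $w$. Let $U\subseteq V$ be a set of $r\ge2$ *roots*. A *$U$-rooted spanning forest* consists of $r$ node-disjoint trees that cover $V$, each containing one root. Its *value* is the largest weight of one of its trees, and OPT denotes the least possible value.

In [14] the problem is proved NP-hard, and a local search heuristic for two roots is compared with the spanning tree lower bound. The same bound shows that a rooted spanning forest of minimum total weight is an $r$-approximation. We know of no published ratio sublinear in $r$ for general graphs. For the variant with $r$ trees and no prescribed roots, Davari, Moura and Yaman [3] give the ratio $r$. Qiao et al. [11] improve it to $(0.75+\varepsilon)r$ for fixed $r\ge 6/\varepsilon$ and to $1.75$ for $r=2$, and prove APX-hardness.

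Two neighbouring problems are better understood. If the trees may overlap, a constant ratio is possible [5]. If the weights are on the nodes, the confluent flow theorem of Chen et al. [2] gives the ratio $1+\ln r$. Their logarithmic hardness result is for directed graphs. With edge weights, the load to be shared depends on the forest chosen, so their theorem does not apply directly.

We first prove a lower bound of order $\log n/\log\log n$ under the randomized Exponential Time Hypothesis (Theorem 1). We then give a randomized algorithm with ratio $(\log r)(\log\log n)^{O(1)}$ for all graphs (Theorem 2). It builds a spanning subgraph that can carry its own weight to the roots with at most $(\log\log n)^{O(1)}\,\mathrm{OPT}$ passing through any node. The factor $\log r$ is lost only at the end, when [2] turns this subgraph into a forest.

Several devices are adapted from earlier work. Sampling followed by augmentation comes from Gupta et al. [8], merging in rounds of matchings from Ravi [12], and greedy packing of shallow trees from Elkin and Kortsarz [4]. The lower bound combines a gadget of the kind used for disjoint connected subgraphs [13] with a recursion in the spirit of [2].

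## 2. Inapproximability of MMSFP

The *randomized Exponential Time Hypothesis* implies that no bounded-error algorithm decides 3SAT on $N$ variables in time $2^{o(N)}$. Take a formula with $N$ variables, all occurring, and $O(N^3)$ clauses. For the moment we use weights 0 and 1.

A *gadget* has nodes $a_i,b_i$ for $i=1,\dots,N$, with an edge from $b_i$ to $a_{i+1}$ for $i<N$. Two internally disjoint paths join $a_i$ to $b_i$, one for each literal of the $i$th variable. For every occurrence of a literal, its path has two consecutive inner nodes, a *contact* and an *outlet*. All these edges have weight 0. Each clause is a node, joined to the contacts of its occurrences by edges of weight 1.

Put $k=\lceil\sqrt N\rceil$. Let $G_0$ be a single root, which is also its *entry*. To form $G_j$, connect $k$ gadgets in series by edges of weight 0. The first node of the series is the entry, and the last is a root. Join every outlet by an edge of weight 1 to the entry of its own copy of $G_{j-1}$. All degrees are at most three.

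**Lemma 1.** *If the formula is satisfiable, $G_k$ has a rooted spanning forest of value at most 2. Otherwise every rooted spanning forest has value at least $k$.*

**Proof.** Given a satisfying assignment, we construct by induction a forest of $G_j$ of value at most 2 in which the tree of the entry has weight 0. Join the entry to the root of the series along the paths of the false literals. Attach the contact and outlet of each true occurrence to the entry of the adjacent copy of $G_{j-1}$. Attach each clause to one true contact.

Now suppose that the formula is unsatisfiable, and follow the forest path from the entry of $G_k$ to its root. The edges leading to smaller copies are bridges, so the path never returns through one. If it uses $k$ of them, its weight is at least $k$. Otherwise it traverses all $k$ gadgets of some series. In each of them it either uses a clause edge or follows one literal path for every variable. In the latter case it contains all contacts of some clause, and that clause must hang from it. Its tree therefore contains a clause edge of each of the $k$ gadgets. ∎

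Let $n$ be the number of nodes of $G_k$, and replace the weights 0 and 1 by 1 and $n$. The two cases become $\mathrm{OPT}\le3n$ and $\mathrm{OPT}\ge kn$. Since $\log n=O(\sqrt N\log N)$, we have $k=\Omega(\log n/\log\log n)$, and time polynomial in $n$ is $2^{o(N)}$. This proves the following.

**Theorem 1.** *Under the randomized Exponential Time Hypothesis, there is $c>0$ such that no bounded-error polynomial time algorithm approximates MMSFP within $c\log n/\log\log n$, even on graphs of maximum degree three.*

## 3. An approximation algorithm

We assume that $V\ne U$ and that $n$ exceeds a large constant. By trying all powers of two, we may assume that a number $B$ with $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$ is known. Delete the edges heavier than $B$ and scale so that $B=1$.

Put $\ell=\log\log n$, and write $a\lesssim b$ for $a\le\ell^{O(1)}b$. Let $m=\lceil c_0\log n\rceil$ for a large constant $c_0$. *With high probability* means with failure probability below any prescribed inverse power of $n$.

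The algorithm *buys* edges, which form a subgraph $H$. Place half the weight of each bought edge at each of its ends. A *routing* sends these amounts fractionally along $H$ to the roots. Its *congestion* is the largest amount that starts at, passes through or ends at one node. Moving a total amount $a$ inside a connected subgraph adds at most $a$ at each of its nodes. An edge bought twice may be counted twice.

We use four known results.

**Fact 1** [2]. *Suppose that node demands in a digraph can be sent fractionally to $r$ sinks with node congestion $K$. In polynomial time one can find node-disjoint trees directed towards the sinks, covering all nodes of positive demand, each with total demand at most $(1+\ln r)K$.*

**Fact 2** (the rounding theorem of [10]). *Suppose that each of several items has an explicit probability distribution on nonnegative vectors of coordinate sum at most $t$. In polynomial time one can choose a vector from the support of each item so that their sum exceeds the expected sum by at most $t$ in every coordinate.*

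**Fact 3** [7, 9]. *Given edge weights, nonnegative node prizes and an attainable quota, one can find in polynomial time a tree whose prize reaches the quota and whose weight is at most twice the minimum.*

**Fact 4.** *Let $X_i\in[0,1]$ be functions of independent random variables, and let $c_i\ge0$. Suppose that, for each variable, the $c_i$ of the functions depending on it sum to at most $b$. Then, with high probability,*
$$\sum_i c_iX_i\le2\sum_i c_i\,\mathbb E X_i+O(b\log n).$$

Indeed, Finner's inequality [6] gives $\mathbb E\exp(\sum_i c_iX_i/b)\le\prod_i(\mathbb E e^{X_i})^{c_i/b}$. Now use $e^x\le1+2x$ on $[0,1]$ and Markov's inequality.

We also need one operation on a rooted tree whose nodes have masses. To *chop it at level $x$*, repeatedly detach a lowest subtree of mass at least $x$. If each node has mass at most $a$ and at most $D$ children, the detached parts have mass between $x$ and $a+Dx$. The remainder, if any, contains the root and has mass below $x$.

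**Approximation algorithm**

*Step 1.* Find light rooted trees that cover every node $\Theta(m)$ times.

*Step 2.* Choose terminals, and join every node to one of them.

*Step 3.* Merge the terminals into clusters large enough to pay for a path to a root.

*Step 4.* Divide the nodes that such paths may use into cells of small diameter.

*Step 5.* Find paths leading from cell to cell towards the roots.

*Step 6.* Link the clusters and paths through the cells, and apply Fact 1.

Steps 1–5 are described below, and Step 6 in Section 4.

### 3.1. A multiple cover

**Lemma 2.** *With high probability we can find a multiset $\mathcal T$ of trees, each of weight at most 5 and with a designated root in $U$, such that every node lies in at least $m$ and at most $O(m)$ of them.*

**Proof.** Let $p\ge0$ be node prizes and $\lambda\ge0$ node prices. We first show how to find at most $2n$ such trees that cover prize at least $p(V)/2$ and whose prices $\lambda(T)$ sum to at most $17\lambda(V)$.

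For each $v$, find a path $P_v$ from $v$ to $U$ of weight at most 2 whose price $\pi(v)$ is at most that of every such path of weight at most 1. This is done by dynamic programming, with weights rounded down to multiples of $1/n$. Define the *level* of any tree $Q$ as $\max_{v\in Q}\pi(v)$, and its *cost* as its level times $1+w(Q)$. A tree of an optimal forest has level at most its price, so these trees have total cost at most $2\lambda(V)$.

While more than half the prize is uncovered, some optimal tree has a ratio of cost to uncovered prize of at most $4\lambda(V)/p(V)$. Apply Fact 3, with the uncovered prizes, to each subgraph induced by a set $\{v:\pi(v)\le t\}$, with powers of two as quotas. This finds a tree of ratio at most $16\lambda(V)/p(V)$. Repeating, we cover half the prize at total cost at most $16\lambda(V)$.

Root the chosen trees arbitrarily and order them by increasing level. Let each covered node keep its parent edge, if any, in the first tree containing it. We obtain a rooted forest. If a node first occurs in $Q$, then $\pi$ is at most the level of $Q$ at all its ancestors.

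Repeatedly take a lowest node whose subtree weighs at least 1. Detach child branches of total weight in $[1,3)$, and call them, together with that node, a *piece* with that node as *apex*. The remainder of each component is also a piece, whose apex is its top node. Every node is a non-apex node of at most one piece.

For a detached piece, charge $\pi(\text{apex})$ to its edges in proportion to their weights. For a remainder, charge it to the term 1 in the cost of the tree that supplied the top node. The values $\pi(\text{apex})$ thus sum to at most $16\lambda(V)$. Add $P_{\text{apex}}$ to each piece and take a spanning tree. These trees have the required properties.

Use this procedure as the oracle of the multiplicative weights method [1]; its width is $O(n)$. After a polynomial number $M\ge6m$ of calls, every node lies in between $M/3$ and $18M$ of the trees returned. Keep each tree independently with probability $6m/M$, and apply the Chernoff bound. ∎

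We add to $\mathcal T$ also $m$ copies of the one-node tree at each root.

### 3.2. Terminals

List the nodes of each $T\in\mathcal T$ in postorder, so that its root comes last. Joining consecutive nodes by paths in $T$ gives a walk of weight at most 10. If $v$ precedes $u$, let $w_T(v,u)$ be the weight of this walk between them. Let $[v,u)_T$ be the set of listed nodes from $v$ up to, but excluding, $u$.

The next lemma assigns numbers to the nodes. For each node, the numbers pay for its forward walks in many of its trees, and have a small sum in many of its trees.

**Lemma 3.** *Suppose that each node $v$ has a nonempty set $\mathcal A(v)\subseteq\mathcal T$ of trees containing it. We can compute $d:V\to[1/n,20]$ and sets $\mathcal G(v),\mathcal C(v)\subseteq\mathcal A(v)$, each of size at least $|\mathcal A(v)|/24$, such that*

(a) *$w_T(v,u)\le12\,d([v,u)_T)$ whenever $T\in\mathcal G(v)$ and $u$ follows $v$;*

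(b) *$\sum_{v:\,T\in\mathcal C(v)}d(v)\le242$ for every $T$.*

**Proof.** Run $M=3\lceil\log_2(20n)\rceil$ rounds, starting with $d_1\equiv1/n$. In round $t$, call $v$ *good* in $T$ if $w_T(v,u)\le d_t([v,u)_T)$ for all $u$ following $v$, and *bad* otherwise. If $v$ is bad in more than half of $\mathcal A(v)$, double its value. Otherwise halve it, but not below $1/n$. A node of value at least 10 is good everywhere, so values stay below 20. Let $d$ be the average of the $d_t$.

A node is doubled in at most $(M+\log_2(20n))/2\le2M/3$ rounds. It is therefore good for at least a sixth of the pairs $(t,T)$ with $T\in\mathcal A(v)$. Let $\mathcal G(v)$ consist of the trees of $\mathcal A(v)$ in which it is good for at least $M/12$ rounds. These form at least a twelfth of $\mathcal A(v)$, and averaging gives (a).

In any round, the bad nodes of $T$ have total value at most 10. To see this, take the first bad node and an interval witnessing that it is bad, and repeat beyond that interval. The intervals are disjoint and contain all bad nodes, and each has value less than the weight of its walk.

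Let $b_T(v)$ be the average over $t$ of $d_t(v)\mathbf 1[v\text{ is bad in }T]$. Then $\sum_vb_T(v)\le10$ and $b_T(v)\le d(v)$. Each actual halving can be matched to an earlier doubling from half the value. Hence $Md(v)$ is at most $M/n$ plus three times the sum of $d_t(v)$ over the doubling rounds. It follows that the average of $b_T(v)$ over $\mathcal A(v)$ is at least $(d(v)-1/n)/6$.

If $d(v)\le2/n$, put $\mathcal C(v)=\mathcal A(v)$. Otherwise that average is at least $d(v)/12$, and we let $\mathcal C(v)$ consist of the trees of $\mathcal A(v)$ with $b_T(v)\ge d(v)/24$. The size bound and (b) follow. ∎

We apply the lemma twice. For a root we always take its $m$ one-node trees as $\mathcal A$, and afterwards raise its value to 1, which preserves (a) and (b). For the other nodes, first take all trees containing them, and obtain $d,\mathcal G_1,\mathcal C_1$. Then take $\mathcal A=\mathcal G_1$, and obtain $\alpha,\mathcal G_2,\mathcal C_2$.

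Put $p=d+\alpha$. Let $\mathcal C(v)=\mathcal C_1(v)$ if $d(v)\ge\alpha(v)$, and $\mathcal C(v)=\mathcal C_2(v)$ otherwise. All these sets have size $\Theta(m)$, and
$$\sum_{v:\,T\in\mathcal C(v)}p(v)=O(1)\quad\text{for every }T.\tag{1}$$

**Windows.** Put $\eta=m^{-4}$. A node is *large* if $p(v)\ge\eta/2$, and *small* otherwise. For $u\in T$, the *window* $W(u,T)$ consists of the nodes $v$ preceding $u$ with $p([v,u)_T)\le\eta$.

Put $\gamma_0(u)=\min\{1,p(u)/\eta\}$. For fixed $v\in T$, the nodes $u$ with $v\in W(u,T)$ are consecutive, and their values $\gamma_0(u)$ sum to at most 2. If $v$ is small, the sum is at least $1/2$, because these nodes include the root of $T$ or have total $p$ above $\eta/2$.

Let $m\gamma(u)$ be independent binomial variables with parameters $m$ and $\gamma_0(u)$. By (1) and the Chernoff bound, with high probability, for all $T$ and $v\in T$,
$$\sum_{u:\,v\in W(u,T)}\gamma(u)\le4,\qquad\sum_{u:\,T\in\mathcal C(u)}\gamma(u)=O(1/\eta),\tag{2}$$
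and the first sum is at least $1/4$ when $v$ is small. Fix such a $\gamma$.

*Select* each pair $(u,T)$ with $u\in T$ independently with probability $c_1\ell\gamma(u)/m$, where $c_1$ is a large constant. A selected pair *serves* the small nodes $v\in W(u,T)$ with $T\in\mathcal C_2(v)$. If there are any, buy the walk from the first of them to $u$. It weighs at most $12\eta$, since $\mathcal C_2(v)\subseteq\mathcal G_1(v)$. Move its weight to $u$.

The *terminals* are the large nodes and the nodes $u$ of the selected pairs. A small node that no pair serves is *stranded*. This has probability at most $\exp(-c_1\ell|\mathcal C_2(v)|/(4m))\le m^{-5}$.

**Stretches.** Give each small node $v$, in advance, a *home* tree in $\mathcal G_2(v)$. Scan the list of each tree $T$. Start a *stretch* at the first stranded node with home $T$. End it as soon as its non-stranded nodes have at least as much $\alpha$ as its stranded nodes, or else at the root of $T$. Buy its walk and continue the scan after it.

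The last node of a stretch is not stranded. Let $a$ be the total $\alpha$ of its stranded nodes. Without its last node, the stretch has total $\alpha$ below $2a$. Its walk therefore weighs at most $\min\{24a,10\}$.

Divide this weight among the non-stranded nodes $x$ of the stretch in proportion to $\min\{\alpha(x),a\}$. These numbers sum to at least $\min\{a,1\}$, so $x$ *receives* at most $24\min\{\alpha(x),a\}$. A small node forwards what it receives to a terminal, along the walk of a pair that serves it.

Let $\sigma(u)$ be $\eta/2$ plus the total amount that arrives at the terminal $u$.

**Lemma 4.** *The edges bought join every node to a terminal. With high probability, the movements above have congestion $\lesssim1$, and*
$$\sum_{u\text{ terminal}:\ T\in\mathcal C(u)}\sigma(u)\lesssim1\quad\text{for every }T.\tag{3}$$

**Proof.** The first assertion follows from the construction. By (2) and the Chernoff bound, the following hold for every $T$ with high probability. The window walks bought in $T$ weigh $\lesssim1/m$ in total. Also, $\lesssim1/\eta$ selected pairs $(u,T')$ have $T\in\mathcal C(u)$.

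We claim that each of the following quantities is $O(1/m)$ with high probability:

(i) the total weight of the stretches in a fixed tree;

(ii) the total amount received from stretches by a fixed set $A$ with $\alpha(A)=O(m^2)$.

Define the *position* of a node in $T$ as the total $\alpha$ of the nodes preceding it. Let $s$ be a power of two in $[1/n,40n]$, and let $i$ be an integer such that some node with home $T$ has position in $[is,(i+1)s)$. The corresponding *block* $J$, of *scale* $s_J=s$, runs from the first such node to the last node of position below $(i+3)s$. Let $J^\circ$ be $J$ without its last node.

Then $\alpha(J^\circ)<3s$, and the walk of $J$ weighs at most $36s$ by Lemma 3(a). For fixed $T$ and $s$, each node lies in at most three blocks. A stretch with $s/2<a\le s$ lies in a block $J$ of scale $s$, with its stranded nodes in $J^\circ$.

For (i), let $\varphi(J)$ be the weight of the walk of $J$ if $J$ belongs to the fixed tree, and 0 otherwise. For (ii), let $\varphi(J)=24\sum_{x\in J\cap A}\min\{\alpha(x),s_J\}$. In both cases $\varphi(J)=O(s_J)$. Since each node lies in $O(m^2)$ blocks altogether, $\sum_J\varphi(J)=O(m^4)$.

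A stretch as above contributes at most $\varphi(J)\le2a\varphi(J)/s_J$. The stretches of one tree are disjoint. So, if $X_v$ indicates that $v$ is stranded, the quantity in question is at most
$$\sum_J\frac{2\varphi(J)}{s_J}\sum_{v\in J^\circ}\alpha(v)X_v=:\sum_vc_vX_v.$$
Its expectation is at most $6m^{-5}\sum_J\varphi(J)=O(1/m)$, and $c_v=O(m^2)\alpha(v)$. The selection of a pair affects only nodes of its window, whose total $\alpha$ is at most $\eta$. Fact 4 with $b=O(m^2\eta)=O(m^{-2})$ proves the claim.

Apply (ii) to $A=\{v:T\in\mathcal C_2(v)\}$. The amount forwarded along the window walks of $T$ is then $O(1/m)$. Together with (i) and the bound on the window walks, the total amount moved inside $T$ is $\lesssim1/m$. Every node lies in $O(m)$ trees, which gives the congestion bound.

Finally, fix $T$. Let $A$ consist of the large nodes $u$ with $T\in\mathcal C(u)$, together with all windows $W(u,T')$ for which $\gamma(u)>0$ and $T\in\mathcal C(u)$. A positive $\gamma(u)$ is at least $1/m$. By (2) there are $O(m^2/\eta)$ such windows, so with (1) we get $\alpha(A)=O(m^2)$. Thus (ii) bounds the part of (3) that comes from stretches. The rest consists of $\lesssim1/\eta$ terms of size $O(\eta)$. ∎

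### 3.3. Clusters

For a terminal $v$ and $T\in\mathcal C(v)$, call the path in $T$ from $v$ to the root of $T$ a *lead*. Give it *mass* $\sigma(v)/|\mathcal C(v)|$. By (3), each tree holds mass $\lesssim1/m$ and contains $\lesssim1/\eta$ leads.

A *cluster* is a set of terminals together with a connected bought subgraph containing them. Its mass is that of the leads of its terminals. Initially each terminal is a cluster with a one-node subgraph.

Put $h=\lceil\log_2(2/\eta)\rceil=O(\ell)$. We perform a round for each $s=2^{-h},2^{-h+1},\dots,1/2$. At its start all clusters have mass at least $s$. Those of mass below $2s$ are *active*.

Take a maximal family of node-disjoint paths of weight at most $2s$, each joining terminals of two active clusters, with no cluster used twice. Call the nodes of these paths *packed*, and place the two clusters at the ends of their path. A lead is *blocked* if it reaches a packed node within weight $s$ of its start, and *free* otherwise. Treat each unpaired active cluster as follows.

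- If at least $1/h$ of its mass is on blocked leads, choose one of them, buy it up to its first packed node, and place the cluster there. These choices are made together by Fact 2, applied to the masses placed at the packed nodes, with probabilities proportional to the masses of the blocked leads.
- Otherwise double the mass of the cluster. Distribute the new mass over its free leads in proportion to their present masses.

Each path of the family now carries mass at least $2s$. Chop it at level $2s$, adding the remainder to an adjacent part. Buy each part, and merge the clusters placed on it.

**Lemma 5.** *At the end every cluster has mass at least 1, and its mass and the weight of its subgraph are $\lesssim1$. Every node lies in the subgraphs of at most $h+1$ clusters. Every tree still holds mass $\lesssim1/m$.*

**Proof.** Each round raises all masses to at least $2s$. By maximality, initial parts of leads that weigh at most $s$ and avoid the packed nodes are node-disjoint when they belong to different unpaired active clusters. Hence the paths bought in one round for different new clusters are node-disjoint. This gives the bound $h+1$.

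Initially no tree holds more than a fraction $O(1/m)$ of the mass of a cluster. Merging preserves such a bound, and doubling multiplies it by at most $(1-1/h)^{-1}$. It therefore remains $O(1/m)$ throughout.

Fix a tree $T$ and a round. For each doubled cluster with a free lead in $T$, take the longest initial part of weight at most $s$ of one such lead. These parts are node-disjoint. At most one contains the root of $T$, and for each other part the parent edges of its nodes weigh more than $s$. There are thus at most $1+5/s$ such clusters. Each adds $O(s/m)$ to the mass of $T$, so $T$ gains $O(1/m)$ per round.

Consequently the leads through any node always have mass $\lesssim1$. The expected mass placed at a packed node through blocked leads is at most $h$ times this. Fact 2 adds at most 1, and so does a paired cluster. Hence the new clusters have mass $\lesssim1$, as do the initial ones by (3). In each round, the weight bought for a new cluster is at most twice its mass. The final weight of a cluster is therefore at most $2h$ times its mass. ∎

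### 3.4. Cells

Reduce each tree to the union of its leads, and let $G'$ be the union of the reduced trees. Its maximum degree is $\lesssim m/\eta$, and so at most $m^6$. For each node $v$ with a parent edge $e$ in a reduced tree, add a lead from $v$ to the root of that tree, of mass $w(e)/m$. Each tree still holds mass $\lesssim1/m$.

Stop every lead at its first node in $U$. Let $q(v)$ be the mass of the leads starting at $v$, and let $y$ be the flow that the leads define on the arcs of $G'$. There is a positive integer $\kappa\lesssim1$ such that the leads through any node have mass at most $\kappa$ and each tree holds at most $\kappa/m$. By the choice of the added masses,
$$\sum_{a\text{ leaving }v}w(a)y(a)\le\kappa q(v)\quad\text{for every }v.\tag{4}$$

Nothing is bought in the next lemma. It provides short connections, of which only a few will be used.

**Lemma 6.** *We can partition $V(G')$ into cells $C$, each contained in a connected subgraph $\hat C$ of $G'$, such that*

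(a) *$\hat C$ has weighted diameter $\lesssim1$, and every node lies in $\lesssim1$ of these subgraphs;*

(b) *$q(C)\lesssim1$, and either $q(C)\ge28\kappa$ or $\hat C$ contains a root.*

We call a cell *rooted* if $\hat C$ contains a root.

**Proof.** Divide all masses by $112\kappa$. The mass through each node is now at most 1, and the target for unrooted cells is $1/4$.

Take a shortest path forest of $G'$ towards $U$. Its weighted depth is at most 5. Chopping at level $x=m^{-6}$ gives cells of mass at most 2, each rooted or of mass at least $x$. While $x<1/4$, we replace $x$ by $\sqrt x$ through the following phase.

Call a cell *light* if it is unrooted and has mass below $\sqrt x$. Only light cells are changed. Put $D=\lceil1/\sqrt x\rceil$ and $R=15\lceil\log_2D\rceil=O(\ell)$.

*Packing.* Start with $X=U$. Suppose that some node $z\notin X$ is within distance $R$, in $G'-X$, of nodes of $D$ unplaced light cells. Take a shortest path tree from $z$ to one such node in each of these cells, and place each cell at its node. Add the nodes of this *packed tree* to $X$. Repeat as long as possible.

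*Placing the other light cells.* Stop each lead at its first node in $X$. By Fact 2, with probabilities proportional to mass, choose for each unplaced light cell a lead starting in it, so that cells of total mass at most 2 point to any node of $X$. If the chosen lead starts in $X$, place the cell there. Otherwise the cell forms a *group*, whose *centre* is the start of its lead. The *body* of a group is its lead without the last node.

Repeat the following round while groups remain. Choose a maximal set of groups with node-disjoint bodies, called *leaders*. Every other centre is within distance 5, in $G'-X$, of a leader's body. Join these centres to the leaders' bodies along a shortest path forest. This gives node-disjoint trees, one for each leader, of diameter at most 15.

A leader that nobody joins is placed at the end of its lead. In every other tree, merge the groups. The merged group adopts the centre and lead of one member. Make these choices by Fact 2, with probabilities proportional to the masses of the members, so that the expected mass pointing to each node of $X$ is unchanged.

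A group formed in round $i$ has at least $2^i$ cells, whose original centres are within distance $15i$ of its centre in $G'-X$. For $i\le\lceil\log_2D\rceil$, it has fewer than $D$ cells, since the packing cannot be continued. So all groups are placed within $\lceil\log_2D\rceil$ rounds. Each group has mass at most $D\sqrt x\le2$. Each round therefore adds at most 2 to the mass placed at or pointing to a node of $X$, and this mass ends as $O(\ell)$.

*Forming the new cells.* A packed tree carries mass at least $Dx\ge\sqrt x$, and each of its nodes has at most $D$ children. Chop it at level $\sqrt x$, adding the remainder to an adjacent part. Unite the cells placed on each part, and likewise those placed at each root. The new cells have mass $O(\ell)$, and are rooted or have mass at least $\sqrt x$. The subgraph of a new cell consists of its part or root, the old subgraphs, and the trees and final lead edges used to place them.

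In one phase, the number of subgraphs containing a node grows by at most $\lceil\log_2D\rceil+1=O(\ell)$. The largest diameter grows from $\delta$ to at most $2\delta+O(\ell)$. There are at most $\log_2\log_2(m^6)=\log_2\ell+O(1)$ phases, which proves (a). ∎

### 3.5. Paths between cells

An ordinary integral rounding of $y$ may put far too much weight in one cell. We avoid this by letting a few paths end early, in cells from which more paths start.

**Lemma 7.** *We can find a family of directed paths in $G'$ such that*

(a) *exactly $\lfloor q(C)\rfloor$ start in each unrooted cell $C$, and none starts elsewhere;*

(b) *apart from those ending at roots, at most $q(C)/4+16\kappa+3$ end in any cell $C$;*

(c) *every node lies on at most $\kappa$ of them;*

(d) *for every cell, their arcs with tails in that cell have total weight $\lesssim1$.*

**Proof.** We build a network in which all capacities are $\kappa$. Replace each node $v$ by an arc $v^-v^+$. For each arc $uv$ with $u\notin U$, add an arc $u^+v^-$ of length $w(uv)$, *owned* by the cell containing $u$. Join $u^+$ to a sink $t$ for each root $u$. For each unrooted cell $C$, add a source of supply $\lfloor q(C)\rfloor$, with arcs to the nodes $v^-$, $v\in C$. Arcs without an owner have length 0.

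Consider the flows meeting the supplies in which the arcs owned by each cell $C$ have total length times flow at most $\kappa q(C)$. By (4), scaling down the leads gives such a flow. From now on let $y$ be a vertex of this polytope, and let $\Phi$ be its set of nonintegral arcs.

The columns of $\Phi$ in the conservation rows and cell rows are linearly independent. Expanding a nonzero maximal minor along the conservation rows splits $\Phi$ into $\Phi_0$ and $\Phi_1$, independent in the two kinds of rows respectively. Thus $\Phi_0$ is a forest when directions are ignored, and the arcs of $\Phi_1$ have distinct owners.

Round each $y(a)$ to a nearest integer $\hat y(a)\le2y(a)$. For $a\in\Phi$, put $g(a)=|y(a)-\hat y(a)|\le\min\{1/2,y(a)\}$. *Orient* $a$ forwards if it was rounded down, and backwards otherwise. For a network node $\nu\ne t$, let $\mathrm{ex}(\nu)$ be its supply plus inflow minus outflow under $\hat y$. This integer equals the net outflow of $g$ at $\nu$.

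Root each component of $\Phi_0$. The *exits* of $\nu$ are the arcs of $\Phi$ oriented away from it, other than its parent edge. Their total $g$ is at least $\mathrm{ex}(\nu)-1/2$. If the parent edge $a$ is oriented towards $\nu$, the total is at least $\mathrm{ex}(\nu)+g(a)$.

When $\mathrm{ex}(\nu)\ge1$, form disjoint *bundles* of exits, each with total $g$ in $[1/4,1/2]$, leaving less than $1/4$ unused. There are at least $2\,\mathrm{ex}(\nu)-1\ge\mathrm{ex}(\nu)$ bundles. If the parent edge points towards $\nu$, there are at least $2\,\mathrm{ex}(\nu)\ge\mathrm{ex}(\nu)+1$.

Start a random walk from each bundle, choosing its first arc in proportion to $g$. It stops after an arc of $\Phi_1$, at $t$, or at a node with $\mathrm{ex}\ne0$. Elsewhere it continues along an exit chosen in proportion to $g$. Walks descend in $\Phi_0$ and never continue through a starting node, so each arc can be used by only one of them. By induction down the forest, an arc $a$ is used with probability at most $4g(a)$. The expected length walked on arcs owned by $C$ is therefore at most $4\kappa q(C)$.

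If a walk is longer than $16\kappa$, take its shortest prefix longer than $16\kappa$. Choose a *cut arc* in this prefix in proportion to length. If a walk is not that long and ends with an arc of $\Phi_1$, let that be its cut arc. In either case, stop the walk at the end $u^+$ of its cut arc $u^+v^-$, and say that it *unloads* in the owner of this arc. The expected number of walks unloading in $C$ is at most $q(C)/4+1$.

Record an outcome of a walk as a vector giving its length in each cell and indicating where it unloads. There are polynomially many outcomes, each with coordinate sum at most $16\kappa+2$. By Fact 2, we can fix them so that at most $q(C)/4+16\kappa+3$ walks unload in each cell $C$, and the length walked in $C$ is $\lesssim1$.

Push one unit along each walk, starting from $\hat y$. Every arc now carries $\lfloor y(a)\rfloor$ or $\lceil y(a)\rceil$. The total length times flow on the arcs of any cell is $\lesssim1$. Apart from walks that unload there, a node is entered by at most one walk, through its parent edge. By the count of bundles, the remaining excess at each node other than $t$ is at most the number of walks unloading there. In particular, every source sends at least its supply.

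Decompose this integral flow into paths and cycles, and keep $\lfloor q(C)\rfloor$ paths from the source of each unrooted cell $C$. They give the required paths in $G'$. ∎

## 4. Evaluation of errors

Buy the paths of Lemma 7. Give each cell $C$ a *base* in $\hat C$, which is a root if the cell is rooted. To *link* a node of $C$ means to buy a shortest path in $\hat C$ from it to the base. We link three kinds of nodes.

1. Link the first node of every path, and its last node unless that is a root.
2. Link one terminal of every cluster. Choose it by Fact 2, with probabilities proportional to the masses of the cluster's leads. Clusters have mass at least 1, so at most $q(C)+1$ of them choose a terminal in $C$.
3. Cut each path into an initial segment of weight below 1 and further segments of weight in $[1,2)$. For each further segment, link the tail of one of its arcs. Choose it by Fact 2, with probabilities proportional to weight. By Lemma 7(d), $\lesssim1$ segments choose a node in any one cell.

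Thus each cell has $\lesssim1$ links, of total weight $\lesssim1$. This completes $H$.

**Lemma 8.** *With high probability, $H$ joins every node to a root and has a routing of congestion $\lesssim1$.*

**Proof.** Move the weight bought in Section 3.2 to the terminals, as in Lemma 4. A cluster then holds at most its mass. Move this amount, and the weight of its subgraph, to its linked terminal. By Lemma 5 this adds congestion $\lesssim1$.

Move the weight of each path segment along the segment to its linked node, which for an initial segment is the first node. By Lemma 7(c), this adds $O(\kappa)$. Then move everything, including the weight of the links, along the links to the bases. Each cell collects an amount $\lesssim1$. By Lemma 6(a), this adds congestion $\lesssim1$.

An unrooted cell has $q(C)\ge28\kappa$, and hence
$$q(C)/4+16\kappa+3\le\lfloor q(C)\rfloor-1.$$
So, for every set $Y$ of unrooted cells, at least $|Y|$ paths start in $Y$ and end at a root or in a cell outside $Y$. Regard the paths as arcs between cells. By Menger's theorem there are arc-disjoint routes, one from each unrooted cell, each ending at a root or in a rooted cell.

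Send the amount collected by each unrooted cell along its route, using links to pass between bases and paths. Each path carries $\lesssim1$. Each cell is visited by $\lesssim1$ routes, since only that many paths start or end in it. Lemmas 6(a) and 7(c) again bound the added congestion by $\lesssim1$.

The same connections join every terminal, and so every node, to a root. ∎

Apply Fact 1 to $H$, with both directions of every edge except those leaving a root. The demand of a node is half the weight of its incident edges in $H$, which is positive outside $U$. The result is therefore a $U$-rooted spanning forest. Each of its trees weighs at most its total demand, which is $\lesssim1+\ln r$.

All steps take polynomial time. We discard any trial value of $B$ for which a step fails, and return the best forest found, or any rooted spanning forest if there is none. Undoing the scaling, we obtain the following.

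**Theorem 2.** *There is a randomized polynomial time algorithm that, for every instance of MMSFP with $n$ nodes and $r\ge2$ roots, returns a $U$-rooted spanning forest whose value is, with high probability, at most*
$$(\log r)(\log\log n)^{O(1)}\cdot\mathrm{OPT}.$$

## 5. Concluding remarks

Under the randomized Exponential Time Hypothesis, Theorems 1 and 2 determine the approximability of MMSFP, as a function of $n$, up to a power of $\log\log n$. We have not tried to minimize that power, and the algorithm has not been implemented. For a fixed number of roots, including the two-root case studied in [14], the elementary ratio $r$ remains better than ours. It remains open whether the ratio $O(\log r)$ can be achieved. By Fact 1, a constant congestion bound in Lemma 8 would suffice.
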